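# The Speed-Up of User-Level Local Differential Privacy for Arbitrary Supports and Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy, $n$ users with $m$ samples each estimate a mean on a Euclidean ball about as well as $nm$ users with one sample each. For heavy-tailed data they do better. We ask whether the tail alone causes this difference, or whether the shape of a bounded support can cause it too. For Euclidean loss and $\epsilon\le1$, we determine the required number of users for every bounded support and for every single moment condition that bounds the variance. The bounds match up to logarithmic factors that do not depend on the dimension. On a part of the distribution with probability $\eta$, a user with $m$ samples is worth $m\min(m,1/\eta)$ single-sample users, until an entropy floor is reached. Thus no bounded support allows a superlinear speed-up, and no such moment condition allows more than a quadratic one. The lower bounds also hold for fully interactive protocols.

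## 1 Introduction

Local differential privacy (LDP) requires data to be randomized before they leave their owner. At item level each sample is protected separately. At user level all $m$ samples of a user are protected together, but they may also be processed together. It is therefore not clear which setting is easier.

Zhao et al. [1] compared the two settings at equal total sample size. For mean estimation on the $\ell_2$ and $\ell_\infty$ balls they found nearly equal rates, so $m$ samples per user reduce the number of users by a factor $m$. Under a $p$-th moment condition their upper bound contains $m^2n$ in place of $mn$. They attribute the difference to bounded support versus heavy tails.

A few balls are limited evidence for this explanation. On bounded data, the gain can be exponential for sparse means [2] and for some learning problems [5]. We therefore ask: *does some bounded support make user-level mean estimation faster than item-level estimation with $nm$ samples, and how much faster can a tail make it?*

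The difficulty is that known user-level lower bounds use hard distributions designed for one support. For a general support, the known item-level bounds [7] are already a polynomial factor apart. We instead show that any accurate user-level protocol forces the support to have a simple geometric structure. The same structure then gives an algorithm for every $m$. Table 1 lists some consequences.

**Table 1.** The value of $n\epsilon^2$ needed for root mean squared error $\alpha$, for small $\alpha$ and up to logarithmic factors (including $\ln d$ in the last row). The quantities $\Lambda$ and $\Gamma$ are defined in Section 3.

| Model | User-level | Item-level |
|---|---|---|
| Any bounded support | $\Lambda/m+\Gamma$ | $\Lambda+\Gamma$ |
| $X=uu^T$, $\lVert u\rVert_2\le1$ | $\left(d^2\wedge\frac d{\alpha^2}\right)\left(1+\frac1{m\alpha^2}\right)$ | $\frac{d^2}{\alpha^2}\wedge\frac d{\alpha^4}$ |
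| $\mathbb E\lVert X\rVert_2^p\le1$, $p\ge2$ | $\frac d{m\alpha^2}+\frac d{m^2\alpha^{2p/(p-1)}}+d$ | $\frac d{\alpha^{2p/(p-1)}}$ |
| $\mathbb E\lVert X\rVert_1^2\le1$, $d\ge\alpha^{-2}$ | $\frac1{m\alpha^4}+\frac1{\alpha^2}$ | $\frac1{\alpha^4}$ |

Our contributions, each up to logarithmic factors, are the following.

- For every bounded support, the speed-up equals $m$ until the entropy floor is reached. Full interactivity does not increase it.
- For a part of the distribution with probability $\eta$, the speed-up equals $m(m\wedge1/\eta)$, whatever its shape. This determines the number of users under a general moment condition.
- For $\epsilon\le1$, the heavy-tailed rate of [1] is minimax optimal. However, heavy tails do not always increase the speed-up, as the last row of Table 1 shows.

## 2 Related Work

**Item-level DP.** Minimax LDP mean estimation on balls, and under scalar moment conditions, is due to [6]. The closest work on general supports is [7], which builds on the projection mechanism of [8]. It bounds $n\epsilon^2$ from above and below using packing numbers, with a gap that can be quadratic in $1/\alpha$. Other characterizations cover non-interactive protocols with $\ell_\infty$ loss [9] and unbiased mechanisms [10]. The case $m=1$ of our theorems closes the gap in [7] for pure LDP, up to logarithmic factors.

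**User-level DP.** For the central model, see [11], and [12, 13] for heavy tails. In the local model, [3] treats discrete distributions and [4] treats uniformity testing. Mean estimation on balls is studied in [1, 2], and [2] identifies the entropy floor that remains as $m\to\infty$. We know of no earlier matching user-level bounds for general supports, and [1] gives no lower bound for heavy tails.

**Techniques.** Our algorithm combines the chaining of [7], the randomizer of [6], and the localize-and-clip method of [11, 1, 2]. The lower bound uses several known ideas:

- average leave-one-out KL stability [14];
- the product form of interactive transcripts, as in [15];
- Pisier's method of isolating the linear part of a function of a Gaussian vector (see [16]);
- conditioning on a few variables to make the others nearly independent [17, 18].

Its last step was suggested by the geometric lemma of Milman and Szarek [19].

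## 3 Preliminaries

User $u\in\{1,\dots,n\}$ holds $\mathbf X_u=(X_{u1},\dots,X_{um})$. All samples are i.i.d. from a distribution $P$ on $\mathbb R^d$ with mean $\mu$. Throughout, $0<\epsilon\le1$.

**Definition 1.** Users speak in turn, and user $u$ draws a message $Z_u$ from a kernel that depends on $\mathbf X_u$ and the earlier messages. The mechanism is user-level $\epsilon$-LDP if, for all $u,\mathbf x,\mathbf x',z_{1:u-1}$ and all events $S$,
$$\mathrm P(Z_u\in S\mid\mathbf x,z_{1:u-1})\le e^\epsilon\,\mathrm P(Z_u\in S\mid\mathbf x',z_{1:u-1}).$$

Item-level LDP is the case $m=1$. Our lower bounds use only the following property. On any finite set of inputs, the transcript has a density, with respect to some measure, of the form
$$\prod_{u=1}^nf_u(z,\mathbf x_u),\qquad0<f_u(z,\mathbf x)\le e^\epsilon f_u(z,\mathbf x').\tag{1}$$
One takes $f_u$ to be the likelihood ratio of the messages of user $u$ relative to a fixed input. Fully interactive $\epsilon$-LDP protocols, in which a user may speak many times, also satisfy (1).

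We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The constants $c,C$ and those hidden in $\lesssim$ are absolute. We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Shannon entropy and mutual information are denoted by $\mathsf H$ and $I$.

**The basic model.** Let $\mathcal X$ be a bounded Borel set containing $0$, let $D=\sup_{x\in\mathcal X}\|x\|$, and let $0<\eta\le1$. We consider
$$P=(1-\eta)\delta_0+\eta Q,\qquad Q\text{ an arbitrary distribution on }\mathcal X.\tag{2}$$
The target is $\theta=\mathbb E_QX=\mu/\eta$. Let $n_m^*(\mathcal X,\eta,\alpha)$ be the least $n$ for which some mechanism and estimator achieve $\sup_Q\mathbb E\|\hat\theta-\theta\|^2\le\alpha^2$.

With $\eta=1$ this is mean estimation on an arbitrary bounded support, since a translation puts $0$ in $\mathcal X$. Smaller $\eta$ will describe one layer of a tail. Put
$$\kappa=m\eta\,(1\wedge m\eta),\qquad L=\ln\left(e+\frac D{\alpha\eta}\right).$$

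**Two geometric quantities.** Let $\Gamma(\mathcal X,\alpha)$ be the logarithm of the least number of balls of radius $\alpha$ that cover $\operatorname{conv}\mathcal X$. Let
$$\Lambda(\mathcal X,\alpha)=\sup_{r\ge\alpha}\ \min\left\{\frac{r^2}{\alpha^2}\dim F+\frac{r^4}{\alpha^4}\ln|V|\ :\ \mathcal X\subseteq F+V+r\mathbb B\right\},\tag{3}$$
where $F$ ranges over linear subspaces and $V$ over finite sets.

## 4 Mean Estimation on an Arbitrary Support

### 4.1 Upper Bound

We use the following form of the randomizer in [6]. Given $v\in\mathbb B$, draw $g\sim\mathcal N(0,\mathbf I)$ and a sign $\sigma$ with
$$\mathbb E[\sigma\mid g]=\tanh(\epsilon/2)\,\|v\|\operatorname{sign}\langle g,v\rangle .$$
Output $\mathcal R(v)=\sqrt{\pi/2}\,\sigma g/\tanh(\epsilon/2)$. This output is $\epsilon$-LDP, has mean $v$, and is $C/\epsilon$-subgaussian in every direction.

Algorithm 1 estimates $\mathbb E_Q\psi(X)$ when this vector is known to be close to a finite set.

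> **Algorithm 1: NetMean**
>
> **Input:** a map $\psi$ with $\psi(0)=0$ and $\|\psi\|\le r$, a finite set $\mathcal C$, an accuracy $\beta$. **Parameter:** $\rho$.
>
> 1. Set $w=0$ and $\Delta=r$. Repeat steps 2–4 while $\Delta>20\beta$, then return $w$.
> 2. Each user in a fresh group computes $Y=\frac1{m\eta}\sum_j\psi(X_{uj})$ and the projection $v$ of $(Y-w)/(\Delta+\rho)$ onto $\mathbb B$.
> 3. The user sends $w+(\Delta+\rho)\mathcal R(v)$.
> 4. Replace $w$ by the point of $\mathcal C$ nearest to the average message, and halve $\Delta$.

The main algorithm splits each sample by scale. Assume $\alpha\le D/4$. Let $J=\lceil\log_2(D/\alpha)\rceil$ and $r_j=2^j\alpha$. For $0\le j<J$, take a minimizer $(F_j,V_j)$ in (3) at radius $r_j$.

Since $0\in\mathcal X$, we can translate $V_j$ so that $0\in V_j$ and $\mathcal X\subseteq F_j+V_j+2r_j\mathbb B$. Set $F_J=V_J=\{0\}$. Let $\phi_j(x)$ be a nearest point to $x$ in $F_j+V_j$.

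> **Algorithm 2: Mean estimation on $\mathcal X$**
>
> 1. Let $j_0=J\wedge\min\{j\ge0:4^j\ge\kappa\}$.
> 2. For $j_0\le j<J$, run NetMean on $\psi_j=\phi_j-\phi_{j+1}$, with $\beta=\alpha/J$ and a smallest $\beta$-net of $\operatorname{conv}\psi_j(\mathcal X)$. Let $\hat s$ be the sum of the outputs.
> 3. If $j_0>0$, run NetMean on $x-\phi_{j_0}(x)$, with $\beta=21\alpha$ and a smallest $\alpha$-net of $\operatorname{conv}\mathcal X$ translated by $-\hat s$. Add the output to $\hat s$.
> 4. Return the projection of $\hat s$ onto $D\mathbb B$.

**Theorem 1.** Algorithm 2 is user-level $\epsilon$-LDP. For all $\mathcal X,\eta,m$ and $\alpha$,
$$\epsilon^2\,n_m^*(\mathcal X,\eta,C\alpha)\lesssim L^7\left(\frac{\Lambda(\mathcal X,\alpha)}\kappa+\Gamma(\mathcal X,\alpha)\right).$$

The proof is in Appendix A.

### 4.2 Lower Bound

The next theorem is the main result.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. If a protocol of the form (1) with $n$ users achieves $\sup_Q\mathbb E\|\hat\theta-\theta\|^2\le(\alpha/C_0)^2$ in model (2), then
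$$n\epsilon^2\gtrsim\frac{\Lambda(\mathcal X,\alpha)}{L^{10}\kappa}+\Gamma(\mathcal X,\alpha).$$

The proof is in Appendix B. We explain the dependence on $m$ for $\eta=1$. Let $Q$ be uniform on $T\gg m$ points. Replacing one point changes the law of a user's data by about $m/T$ in total variation. The usual contraction bound then gives $n\epsilon^2m^2/T^2$ nats per point, which leaves room for a quadratic speed-up.

We show that *deleting* a point costs only $O(n\epsilon^2m/T^2)$ nats on average over the points. We then show that this average bound is enough to produce the sets $F$ and $V$ in (3).

For functions of $\alpha$, write $f\approx g$ if $f(C\alpha)\le CL^Cg(\alpha)$ and $g(C\alpha)\le CL^Cf(\alpha)$.

**Corollary 1.** For every $\mathcal X$ and $\eta$,
$$n_m^*\approx\frac1{\epsilon^2}\left(\frac\Lambda\kappa+\Gamma\right)\approx\frac{n_1^*}{m(m\wedge1/\eta)}+\frac\Gamma{\epsilon^2}.$$
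In particular, every bounded support satisfies
$$n_1^*(\mathcal X,1,C\alpha)\lesssim L^{17}\,m\,n_m^*(\mathcal X,1,\alpha).$$

*Proof.* Apply Theorems 1 and 2 with $m$ samples and with one sample. In the latter case $\kappa=\eta^2$. The ratio of the two values of $\kappa$ is $m(m\wedge1/\eta)\ge1$. ∎

Thus, on any bounded support, a user-level protocol with $n$ users is matched by an item-level protocol with $\tilde O(nm)$ users.

## 5 Heavy-Tailed Distributions

Let $\Phi:\mathbb R^d\to[0,\infty]$ be Borel with $\Phi(0)=0$, and consider all distributions with $\mathbb E\Phi(X)\le1$. No convexity or symmetry is required.

**Assumption 1.** For some $D$, we have $\|x\|^2\le D^2(1\vee\Phi(x))$ for all $x$.

This covers bounded supports and $p$-th moments in any norm with $p\ge2$. It also covers tails whose shape changes with their size.

Let $n_m^*(\Phi,\alpha)$ be the least number of users that achieves $\mathbb E\|\hat\mu-\mu\|^2\le\alpha^2$ over this class. In this section $L=\ln(e+D/\alpha)$. With $\mathcal X_i=\{x:\Phi(x)\le2^i\}$, define
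$$\Psi_m(\alpha)=\max_{i=0,1,2,\dots}\left[\frac{4^i\,\Lambda(\mathcal X_i,2^i\alpha)}{m(m\wedge2^i)}+\Gamma(\mathcal X_i,2^i\alpha)\right].\tag{4}$$

**Theorem 3.** Under Assumption 1,
$$\epsilon^2n_m^*(\Phi,CL\alpha)\lesssim L^8\,\Psi_m(\alpha),\qquad\epsilon^2n_m^*(\Phi,\alpha/C_0)\gtrsim L^{-10}\,\Psi_m(\alpha).$$
The lower bound holds for all protocols of the form (1). Moreover,
$$n_1^*(\Phi,CL\alpha)\lesssim L^{18}\,m^2\,n_m^*(\Phi,\alpha).$$

The proof is in Appendix C, together with the calculations for Table 1.

**Remark 1.** For $\Phi(x)=\|x\|^p$, Theorem 3 gives the third row of Table 1. Once $n\epsilon^2$ exceeds $d$ by logarithmic factors, the minimax mean squared error is therefore, up to such factors,
$$\frac d{mn\epsilon^2}+\left(\frac d{m^2n\epsilon^2}\right)^{1-1/p}.$$
This matches the upper bound stated in [1]. It also shows that the factor $m^2$ in Theorem 3 cannot be improved.

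**Remark 2.** For $\Phi(x)=\|x\|_1^2$ and $d\ge\alpha^{-2}$, the term $i=0$ dominates (4) up to a logarithmic factor. The speed-up is then only linear, although the data may have no finite moment above the second.

## 6 Conclusion

For Euclidean mean estimation, the shape of the support determines how hard the problem is. Above the entropy floor, it does not affect how much the $m$ samples of a user help. On each layer of the distribution the gain is $m(m\wedge1/\eta)$, where $\eta$ is the probability of the layer.

**Limitations:** The results assume $\epsilon\le1$. For large $\epsilon$, the dependence on $m$ has several phases even for discrete distributions [3]. Other losses are not covered. Nor are further constraints on the distribution, and a sparse mean can allow a larger speed-up [2]. The logarithmic exponents are not optimized, and Theorem 3 also loses a logarithm in the accuracy. Algorithm 2 is not computationally efficient in general.

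## Appendix A: Upper Bound

Each user sends one output of $\mathcal R$, shifted and scaled by public quantities, so the algorithm is user-level $\epsilon$-LDP.

If $\alpha>D/4$, the estimate $0$ suffices. Assume from now on that $\alpha\le D/4$. No ball of radius $D/4$ contains $\mathcal X$, so
$$\Lambda\gtrsim(D/\alpha)^2\gtrsim4^J,\qquad\Gamma\ge\ln2.\tag{5}$$

### A.1 Analysis of Algorithm 1

**Lemma 1.** Suppose that $r\le6D$, that $\beta\ge\alpha/J$, and that $\vartheta=\mathbb E_Q\psi$ is within $\beta$ of $\mathcal C$. Let $\rho=CLr/\sqrt\kappa$. With suitable group sizes, Algorithm 1 has error at most $20\beta$, except with probability $\alpha^2/(D^2(J+1))$. Its number of users satisfies
$$n\epsilon^2\lesssim L^2(\ln|\mathcal C|+L)\left(1+\frac{r^2}{\kappa\beta^2}\right).$$

*Proof.* We have $\mathbb EY=\vartheta$. The centered summands of $Y$ have norm at most $2r/(m\eta)$ and total variance at most $r^2/(m\eta)$. By Lemma 5(a),
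$$\mathrm P\left(\|Y-\vartheta\|>Crt/\sqrt\kappa\right)\le2e^{-t}\quad\text{for }t\ge1 .$$
Since $\sqrt\kappa\ge\eta$, a large enough constant in $\rho$ gives $\mathbb E(\|Y-\vartheta\|-\rho)_+\le\beta$.

We show by induction that $\|w-\vartheta\|\le\Delta$. This holds at the start. When it holds, clipping moves $Y$ by at most $(\|Y-\vartheta\|-\rho)_+$. Conditionally on the past, the average message $\bar Z$ therefore satisfies $\|\mathbb E\bar Z-\vartheta\|\le\beta$.

Let $w^*\in\mathcal C$ be within $\beta$ of $\vartheta$, and let $w'$ be the new estimate. As $w'$ is nearest to $\bar Z$, we have $\|w'-w^*\|^2\le2\langle\bar Z-w^*,w'-w^*\rangle$. Hence
$$\|w'-\vartheta\|\le5\beta+2\max_{v\in\mathcal C\setminus\{w^*\}}\frac{|\langle\bar Z-\mathbb E\bar Z,v-w^*\rangle|}{\|v-w^*\|}.$$
Use $\lceil C(\ln|\mathcal C|+L)(1+\rho/\Delta)^2/\epsilon^2\rceil$ users in this round. By the subgaussian bound and a union bound, the maximum is at most $\Delta/8$ except with probability $e^{-C'L}$, where $C'$ can be any fixed constant. Since $5\beta<\Delta/4$, the new error is at most $\Delta/2$.

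There are $O(L)$ rounds, which gives the failure probability. The factors $(1+\rho/\Delta)^2$ sum to $O(L+\rho^2/\beta^2)$, which gives the number of users. ∎

### A.2 Proof of Theorem 1

We have $\psi_j(0)=0$ and $\|\psi_j\|\le6r_j$. Let $G_j=F_j+F_{j+1}$. By (3),
$$\dim G_j\le2\Lambda4^{-j},\qquad\ln(|V_j||V_{j+1}|)\le2\Lambda16^{-j}.$$
The component of $\psi_j$ in $G_j$ lies in a ball of radius $6r_j$. The orthogonal component takes at most $|V_j||V_{j+1}|$ values, each of norm at most $6r_j$. Apply Lemma 5(b) to both components with accuracy $\beta/2$. The net in step 2 then satisfies $\ln|\mathcal C|\lesssim L^2\Lambda4^{-j}$.

For $j_0\le j<J$ we have $4^j\ge\kappa$. By Lemma 1 and (5), this call contributes at most
$$CL^2\,(L^2\Lambda4^{-j}+L)\,\frac{L^24^j}\kappa\lesssim\frac{L^6\Lambda}\kappa$$
to $n\epsilon^2$. There are at most $J\lesssim L$ such calls. If all succeed, then $\|\hat s-\mathbb E_Q\phi_{j_0}\|\le20\alpha$.

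If $j_0=0$, the residual $x-\phi_0(x)$ has norm at most $2\alpha$ and can be ignored. Otherwise $4^{j_0-1}<\kappa$, so the residual has norm at most $2r_{j_0}\le4\alpha\sqrt\kappa$. Its mean is within $21\alpha$ of the net in step 3. That step thus has error $O(\alpha)$ and contributes $O(L^2(\Gamma+L))=O(L^3\Gamma)$ to $n\epsilon^2$.

The total failure probability is at most $\alpha^2/D^2$, and the error never exceeds $2D$. The mean squared error is therefore $O(\alpha^2)$. ∎

## Appendix B: Lower Bound

Fix a protocol of the form (1) whose root mean squared error is at most $a=\alpha/C_0$. Put
$$N=n\epsilon^2\kappa .$$
By convexity of the loss, we may take $\hat\theta$ to be a function of the transcript. To *run the protocol on* $x=(x_1,\dots,x_T)\in\mathcal X^T$ means to run it with $Q=T^{-1}\sum_i\delta_{x_i}$.

### B.1 Information in the Transcript

For finitely valued random variables $\xi=(\xi_1,\dots,\xi_T)$, the dual total correlation is
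$$\mathrm{DTC}(\xi)=\mathsf H(\xi)-\sum_i\mathsf H(\xi_i\mid\xi_{-i}).$$
It vanishes when the $\xi_i$ are independent.

**Lemma 2.** (a) The transcript laws under any two finitely supported choices of $Q$ have KL divergence at most $3n\epsilon^2$.

(b) Let $x_i\in\mathcal X$ be a function of $\xi_i$ for each $i$, and let $Z$ be the transcript of a run on $x$. Then
$$I(\xi;Z)\le12N/T+\mathrm{DTC}(\xi).$$

*Proof.* Consider two laws for a user's dataset. Let $\bar f_u(z)$ and $\bar f_u'(z)$ be the averages of $f_u(z,\cdot)$ under them, and let $\mathsf P,\mathsf P'$ be the transcript laws. The ratio $t_u=\bar f_u'/\bar f_u$ lies in $[e^{-\epsilon},e^\epsilon]$.

We have $\mathbb E_{\mathsf P}t_u=1$, because $t_u\,d\mathsf P$ is the transcript law when only user $u$ switches to the second law. Since $t-1-\ln t\le(t-1)^2$ for $t\ge1/e$,
$$D_{KL}(\mathsf P\|\mathsf P')=\sum_u\mathbb E_{\mathsf P}[t_u-1-\ln t_u]\le\sum_u\mathbb E_{\mathsf P}(t_u-1)^2.\tag{6}$$
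Part (a) follows from $(e^\epsilon-1)^2\le3\epsilon^2$.

For (b), suppose first that $T<2m\eta$. Then $\kappa\ge m\eta/2>T/4$, and (a) gives $I(\xi;Z)\le3n\epsilon^2\le12N/T$.

Now let $T\ge2m\eta$. Fix $x$ and put $x_0=0$. Generate a user's data as $(x_{\iota_1},\dots,x_{\iota_m})$, where the indices are i.i.d., equal to $0$ with probability $1-\eta$ and otherwise uniform on $\{1,\dots,T\}$. For $i\ge1$, let $E_i$ be the event that index $i$ is absent. Its probability is $\pi=(1-\eta/T)^m\ge1/2$.

Let $\mathsf P_x$ be the transcript law. Let $\mathsf P_x^{(i)}$ be the transcript law when every user's indices are conditioned on $E_i$. The latter does not depend on $x_i$.

Fix $u$ and $z$, and view $W=f_u(z,(x_{\iota_1},\dots,x_{\iota_m}))/\bar f_u(z)$ as a function of the indices. It has mean $1$ and oscillation at most $e^\epsilon-1$. Comparing it with its value when all indices are $0$ gives
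$$\operatorname{Var}W\le3\epsilon^2(1\wedge m\eta).$$
The ratio in (6) for $\mathsf P'=\mathsf P_x^{(i)}$ satisfies $t_u^{(i)}-1=\operatorname{Cov}(W,\mathbf 1_{E_i})/\pi$.

For $T\ge2$, let $\pi_2=(1-2\eta/T)^m\le\pi^2$. The covariance matrix of the indicators $\mathbf 1_{E_i}$ is
$$(\pi-\pi_2)\mathbf I-(\pi^2-\pi_2)\mathbf 1\mathbf 1^T .$$
Its largest eigenvalue is at most $\pi-\pi_2=\mathrm P(E_1\setminus E_2)\le m\eta/T$. For $T=1$ the same bound holds, since $\pi(1-\pi)\le m\eta$. By Cauchy–Schwarz,
$$\sum_i(t_u^{(i)}-1)^2\le\frac{4m\eta}T\operatorname{Var}W\le\frac{12\epsilon^2\kappa}T.$$
Together with (6), this gives $\sum_iD_{KL}(\mathsf P_x\|\mathsf P_x^{(i)})\le12N/T$ for every $x$.

As $\mathsf P_x^{(i)}$ depends only on $\xi_{-i}$, it follows that $\sum_iI(\xi_i;Z\mid\xi_{-i})\le12N/T$. Finally, $\mathsf H(\xi\mid Z)\ge\sum_i\mathsf H(\xi_i\mid\xi_{-i},Z)$, so
$$I(\xi;Z)\le\mathrm{DTC}(\xi)+\sum_iI(\xi_i;Z\mid\xi_{-i}).\qquad∎$$

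### B.2 Large Scales

In this subsection and the next, $r\ge C_0a$ and $\tau=(r/a)^2$. Let $c_1=1/(32\cdot1536)$.

**Lemma 3.** If $N\le c_1\tau^2$, then $\mathcal X\subseteq F+r\mathbb B$ for a subspace with $\dim F\le1536N/\tau$.

*Proof.* Let $k=\lfloor1536N/\tau\rfloor+1$. For $C_0^2\ge32$ we have $k\le\tau/16$. If the claim fails, we can choose $v_1,\dots,v_k\in\mathcal X$, each at distance more than $r$ from the span of its predecessors. Let $e_1,\dots,e_k$ be their Gram–Schmidt orthonormalization.

Put $\ell=\lfloor\tau/(16k)\rfloor$ and $T=k\ell\in[\tau/32,\tau/16]$. Form a random $T$-tuple with independent entries: for each $j$, take $\ell$ entries uniform on $\{0,v_j\}$. Let $B_j$ count the copies of $v_j$, and run the protocol on this tuple.

Then $\theta=T^{-1}\sum_jB_jv_j$. Given $B_{>j}$, the coordinate $\langle\theta,e_j\rangle$ is an affine function of $B_j$ with slope greater than $r/T$. Thus
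$$a^2\ge\frac{r^2}{T^2}\sum_j\mathbb E\operatorname{Var}(B_j\mid Z,B_{>j}).$$
The variable $B_j$ is independent of $B_{>j}$, and both its variance and its subgaussian variance proxy equal $\ell/4$. By Lemma 5(d), the $j$-th summand is at least $\frac\ell4(1-2I(B_j;Z\mid B_{>j}))$.

By the chain rule and Lemma 2(b), these informations sum to at most $12N/T\le k/4$. Hence $a^2\ge r^2/(8T)\ge2a^2$, a contradiction. ∎

### B.3 Halving the Scale

**Lemma 4.** Let $N>c_1\tau^2$ and $\lambda=\lceil\log_2(r/a)\rceil$. If $\mathcal X\subseteq F'+V'+2r\mathbb B$, then $\mathcal X\subseteq F+V+r\mathbb B$ for some $F,V$ with
$$\dim F\le\dim F'+C\lambda^{10}N/\tau,\qquad\ln|V|\le\ln|V'|+C\lambda^{10}N/\tau^2.$$

*Proof.* For a constant $C_2\ge1/c_1$ chosen below, set
$$M=\lceil\exp(C_2\lambda^{10}N/\tau^2)\rceil,\qquad s=\ln M,\qquad k=2\lceil\tau s\rceil.$$
Then $1\le s\le2C_2\lambda^{10}N/\tau^2$. It suffices to find a cover with $\dim F\le\dim F'+k$ and $|V|\le M|V'|$. Suppose there is none.

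Let $\Pi$ be the projection onto $F'^\perp$. The *cells* $\{x\in\mathcal X:\|\Pi(x-v)\|\le2r\}$, for $v\in V'$, cover $\mathcal X$. They have the following property.

> $(*)$ For each subspace $G\subseteq F'^\perp$ with $\dim G\le k$, some cell contains $M$ points whose pairwise distances modulo $F'+G$ exceed $r$.

Otherwise, maximal separated subsets of the cells would together give the required $V$, with $F=F'+G$. In particular, $\dim F'^\perp>k$. In what follows, Gaussian vectors and matrices live on $F'^\perp$.

Call a random triple $(U,g,\xi)$ a *selection* if:

- $U$ takes finitely many values, each an $M$-point subset of one cell;
- $g$ is standard Gaussian and independent of $U$;
- $\xi=(x,x')$ belongs to $U\times U$.

Write $y=\Pi(x-x')$, so that $\|y\|\le4r$. Let $\mathcal A$ be the set of matrices $A=\mathbb E[yg^T]$ that arise from selections.

Mixing selections shows that $\mathcal A$ is convex. It is also closed under $A\mapsto AK$ whenever $\|K\|_{\rm op}\le1$. To see this, replace $g$ by $K^Tg+(\mathbf I-K^TK)^{1/2}g'$, where $g'$ is an independent standard Gaussian.

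**Step 1: a selection whose matrix is spread out.** Let
$$\mathcal S=\{S:0\preceq S\preceq\mathbf I,\ \operatorname{tr}(\mathbf I-S)\le k/2\}.$$
Each $S\in\mathcal S$ has at most $k$ eigenvalues below $1/2$. Apply $(*)$ to the span of their eigenvectors. This gives an $M$-point set $U$ whose image under $S\Pi$ is $r/2$-separated.

Choose $\xi\in U\times U$ to maximize $\langle g,Sy\rangle$. By Lemma 5(c), this selection has $\operatorname{tr}(SA)\ge2\omega$, where
$$\omega=c\,r\sqrt s$$
and $c\le1$ is absolute. The set $\mathcal S$ is compact and convex. By the minimax theorem, a single $A\in\mathcal A$ satisfies $\operatorname{tr}(SA)\ge\omega$ for all $S\in\mathcal S$.

Write $A=\sum_i\sigma_iu_iv_i^T$ with decreasing singular values. Taking $S$ to be the projection that removes $u_1,\dots,u_{k/2}$ gives $\sum_{i>k/2}\sigma_i\ge\omega$. It follows that
$$\sum_i(\sigma_i\wedge2\omega/k)\ge\omega .$$
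Indeed, either the first $k/2$ terms all equal $2\omega/k$, or none of the later terms is truncated.

Choose numbers $0\le a_i\le\sigma_i\wedge2\omega/k$ with sum $\omega$, and multiply $A$ on the right by $K=\sum_{\sigma_i>0}(a_i/\sigma_i)v_iu_i^T$. The resulting selection satisfies
$$\operatorname{tr}A=\omega,\qquad\|A\|_F^2\le2\omega^2/k\le a^2.$$

**Step 2: making the conditional mean small.** Expand $\mathbb E[y\mid g]=\sum_{j\ge0}y_{[j]}(g)$ by Hermite degree. Then $y_{[1]}(g)=Ag$ and $\sum_j\mathbb E\|y_{[j]}\|^2\le16r^2$. Let $\nu$ be the signed measure of Lemma 5(e).

Modify the selection using independent randomness. With probability $1-\|\nu\|$, replace $x'$ by $x$. Otherwise, draw $\gamma$ from $|\nu|/\|\nu\|$, swap $x$ and $x'$ if $\gamma$ lies in the negative part of $\nu$, and replace $g$ by $\gamma g+\sqrt{1-\gamma^2}g'$.

The result is again a selection, and its conditional mean is $\sum_j(\int\gamma^jd\nu)\,y_{[j]}(g)$. Since $4^{-\lambda}r^2\le a^2$, it satisfies
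$$\mathbb E\langle g,y\rangle=\frac\omega{2\lambda},\qquad\mathbb E\|\mathbb E[y\mid g]\|^2\le a^2+4^{-\lambda}\cdot16r^2\le17a^2.\tag{7}$$

**Step 3: nearly independent blocks.** Let $q=C_3\lambda^2$ for an integer constant $C_3$, and let $T=\lfloor\tau/q^2\rfloor$. As $\tau>4^{\lambda-1}$, we have $T\ge1$ once $C_0$ is large in terms of $C_3$. Then $\tau/2\le q^2T\le\tau$.

Draw $g$. Then draw $(q+q^2)T$ pairs $(U_i,\xi_i)$ i.i.d. from the conditional law of $(U,\xi)$ given $g$. The sequence $\mathbf U=(U_i)$ is independent of $g$.

By exchangeability, the entropy of one $\xi_i$, given $\mathbf U$ and any $t$ of the others, is a number $h_t$ that depends only on $t$. We have $2s\ge h_0\ge h_1\ge\dots\ge0$. Hence some $t\in\{0,T,\dots,(q-1)T\}$ satisfies
$$h_t-h_{t+T}\le2s/q .$$

Let $R=(\mathbf U,\xi_1,\dots,\xi_t)$. Split the next $q^2T$ variables into $q^2$ blocks $\xi^{(b)}$ of length $T$. The dual total correlation of a block given $R$, averaged over $R$, is
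$$\sum_{j=0}^{T-1}h_{t+j}-Th_{t+T-1}\le2Ts/q.$$

For each block, run the protocol on its points $x_i$ and, independently, on its points $x_i'$. Let $z_b$ be $\Pi$ applied to the difference of the two estimates. Let $\bar y_b$ be the block average of the $y_i$. The accuracy of the protocol, and Lemma 2(b) applied to each run, give
$$\mathbb E\|z_b-\bar y_b\|^2\le4a^2,\qquad I(\xi^{(b)};z_b\mid R)\le\frac{24N}T+\frac{4Ts}q.\tag{8}$$

**Step 4: the contradiction.** Let $\bar z$ and $\bar y$ be the averages over all blocks. By (7) and conditional independence given $g$,
$$\mathbb E\|\bar y\|^2\le17a^2+\frac{16r^2}{q^2T}\le49a^2 .$$
With (8), this gives $\mathbb E\|\bar z\|^2\le81a^2$.

We have $I(g;R)\le2ts\le2qTs$. The $z_b$ are independent given $(g,R)$, and each depends on $g$ only through its block. By (8),
$$I(g;\bar z)\le2qTs+q^2\left(\frac{24N}T+\frac{4Ts}q\right)\le\frac{6\tau s}q+\frac{48q^4N}\tau.$$
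For the error of a single block, $I(g;\bar y_b-z_b)\le I(g;\mathbf U,\xi^{(b)})\le2Ts$.

Lemma 5(d) implies $\mathbb E\langle g,w\rangle\le\sqrt{2I(g;w)\,\mathbb E\|w\|^2}$ for any random vector $w$. Apply this to $\bar z$ and to each $\bar y_b-z_b$, and use $a^2\tau=r^2$:
$$\frac{c\,r\sqrt s}{2\lambda}=\mathbb E\langle g,\bar y\rangle\le r\sqrt s\left(9\sqrt{\frac{12}q+\frac{96q^4N}{\tau^2s}}+\frac4q\right).$$
Substituting $q=C_3\lambda^2$ and $s\ge C_2\lambda^{10}N/\tau^2$ yields
$$\frac c2\le9\sqrt{\frac{12}{C_3}+\frac{96C_3^4}{C_2}}+\frac4{C_3}.$$
This is false if we choose first $C_3$ and then $C_2$ large enough. ∎

### B.4 Proof of Theorem 2

Fix $r\ge\alpha$. Let $j\ge0$ be the least integer such that either $2^jr\ge D$ or Lemma 3 applies at radius $2^jr$. At this radius, take $F=V=\{0\}$ in the first case and the cover of Lemma 3 in the second.

Apply Lemma 4 successively at the radii $2^{j-1}r,\dots,r$. All of them are below $D$, so $\lambda\lesssim L$ throughout. The increments are bounded by geometric series. We obtain a cover at radius $r$ with
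$$\dim F\lesssim L^{10}N(a/r)^2,\qquad\ln|V|\lesssim L^{10}N(a/r)^4.$$
Hence $\Lambda(\mathcal X,\alpha)\lesssim L^{10}n\epsilon^2\kappa$.

The bound on $\Gamma$ is the packing argument of [2]. A maximal $\alpha$-separated subset of $\operatorname{conv}\mathcal X$ has $M\ge e^\Gamma$ points, each the mean of a finitely supported $Q$. Assume $M\ge2$, since otherwise $\Gamma=0$.

The protocol identifies a uniformly chosen point with error probability at most $4/C_0^2$. For large $C_0$, Fano's inequality shows that the transcript carries at least $\frac12\ln M$ nats about this point. By Lemma 2(a) it carries at most $3n\epsilon^2$. Thus $\Gamma\le6n\epsilon^2$. ∎

## Appendix C: Heavy Tails and Examples

### C.1 Proof of Theorem 3

We may assume $\alpha<D$, since otherwise $\Psi_m(\alpha)=0$ and the estimate $0$ suffices. Let $i_0=\lceil2\log_2(D/\alpha)\rceil$.

By Assumption 1, $\mathcal X_i\subseteq2^{i/2}D\mathbb B$, so the terms of (4) with $i\ge i_0$ vanish. For $i\le i_0$, consider model (2) with support $\mathcal X_i$, with $\eta=2^{-i}$, and with accuracy $2^i\alpha$. It has $\kappa=4^{-i}m(m\wedge2^i)$, and its logarithmic factor is $O(L)$.

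**Lower bound.** Every distribution in this model satisfies $\mathbb E\Phi\le1$, and $\theta=2^i\mu$. Apply Theorem 2 for each $i\le i_0$.

**Upper bound.** Let $S_0=\mathcal X_0$ and $S_i=\mathcal X_i\setminus\mathcal X_{i-1}$. By Markov's inequality, $P(S_i)\le2^{1-i}$. Assign a separate group of users to each $i\le i_0$. They keep each sample in $S_i$ independently with probability $1/2$, and replace every other sample by $0$.

The modified data follow the $i$-th model and have mean $\frac12\mathbb E[X\mathbf 1_{S_i}]$. By Theorem 1, $O(L^7\Psi_m(\alpha)/\epsilon^2)$ users estimate $\mathbb E[X\mathbf 1_{S_i}]$ with root mean squared error $O(\alpha)$. The omitted part satisfies
$$\mathbb E[\|X\|\mathbf 1(\Phi>2^{i_0})]\le D\,2^{-i_0/2}\,\mathbb E\Phi\le\alpha.$$
Summing the $i_0+1\lesssim L$ estimates proves the upper bound.

The last assertion follows from the two bounds and $\Psi_1\le m^2\Psi_m$. ∎

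### C.2 Calculations for Table 1

Let $\alpha$ be below a small absolute constant. All lower bounds on $\Lambda$ use $r=1/4$ in (3).

**Euclidean moments.** Taking $F=\mathbb R^d$ gives $\Lambda(\mathbb B,\alpha)\le d/\alpha^2$. Conversely, if $\dim F\le d/2$, a volume comparison gives $\ln|V|\gtrsim d$. So $\Lambda(\mathbb B,\alpha)$ has order $d/\alpha^2$. Also $\Gamma(\mathbb B,\alpha)$ has order $d\ln(1/\alpha)$.

For $\Phi=\|\cdot\|^p$ we have $\mathcal X_i=2^{i/p}\mathbb B$. The first term in (4) has order
$$\frac{d\,4^{i/p}}{\alpha^2m(m\wedge2^i)}$$
until $2^i$ reaches order $\alpha^{-p/(p-1)}$, after which it vanishes. This expression is nonincreasing while $2^i\le m$ and increasing afterwards. Its values at the two ends give the third row.

**$\ell_1$ moments.** Let $\mathbb B_1$ be the $\ell_1$ ball. Lemma 5(b) gives $\Gamma(\mathbb B_1,\alpha)\lesssim\alpha^{-2}\ln(2d)$ and $\Lambda(\mathbb B_1,\alpha)\lesssim\alpha^{-4}\ln(2d)$.

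If $|V|=1$ in (3), then by symmetry every coordinate vector is within $1/4$ of $F$, so $\dim F\ge15d/16$. Thus $\Lambda\gtrsim\alpha^{-4}$ when $d\ge\alpha^{-2}$. Moreover, $\mathbb B_1$ contains a $k$-dimensional Euclidean ball of radius $k^{-1/2}$ for each $k\le d$, which gives $\Gamma\gtrsim\alpha^{-2}$.

For $\Phi=\|\cdot\|_1^2$ we have
$$4^i\Lambda(\mathcal X_i,2^i\alpha)=4^i\Lambda(\mathbb B_1,2^{i/2}\alpha)\lesssim\alpha^{-4}\ln(2d),$$
and the entropy term in (4) is nonincreasing in $i$. This gives the last row.

**Rank-one matrices.** Let $\mathcal X=\{uu^T:\|u\|\le1\}$ with the Frobenius norm, and let $d\ge2$. Using either the whole space or a net for $u$ gives $\Lambda\lesssim d^2\alpha^{-2}\wedge d\alpha^{-4}$.

For the converse we may assume that $d$ is large, by (5). Let $u$ be uniform on the sphere and let $\Pi_F$ be the projection onto $F$. Then
$$\mathbb E\|\Pi_F(uu^T-\mathbf I/d)\|^2\le2\dim F/d^2 .$$
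If $\dim F\le d^2/400$, this projection has norm at most $1/10$ on half of the sphere. That half contains $e^{cd}$ vectors with pairwise $|\langle u,v\rangle|\le1/2$. Their matrices are more than $1$ apart modulo $F$, so $\ln|V|\ge cd$. Hence the upper bound on $\Lambda$ is tight.

Lemma 5(b) gives $\Gamma\lesssim(d^2\wedge d\alpha^{-2})\ln(1/\alpha)$. For $k\le d/2$, the rank-$k$ projections divided by $k$ lie in $\operatorname{conv}\mathcal X$, and they include $e^{ckd}$ points at mutual distance at least $c/\sqrt k$ [20]. Taking $k$ of order $d\wedge\alpha^{-2}$ gives $\Gamma\gtrsim d^2\wedge d\alpha^{-2}$. Corollary 1 now gives the second row.

## Appendix D: Auxiliary Lemmas

**Lemma 5.**

(a) *(Bernstein's inequality in Hilbert space [21].)* Let $\zeta_j$ be independent centered vectors with $\|\zeta_j\|\le b$ and $\sum_j\mathbb E\|\zeta_j\|^2\le v$. Then
$$\mathrm P\Big(\Big\|\sum_j\zeta_j\Big\|>t\Big)\le2\exp\left(-\frac{t^2}{2v+2bt/3}\right).$$

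(b) *(Volume bound and Maurey's bound [22].)* A $k$-dimensional ball of radius $r$ has a $\beta$-net of size at most $(1+2r/\beta)^k$. The convex hull of $M$ vectors of norm at most $r$ has a $\beta$-net of size at most $M^{\lceil r^2/\beta^2\rceil}$.

(c) *(Sudakov's inequality [22].)* If $v_1,\dots,v_M$ have pairwise distances at least $r$ and $g$ is standard Gaussian, then $\mathbb E\max_i\langle g,v_i\rangle\gtrsim r\sqrt{\ln M}$.

(d) Suppose that $\mathbb Ee^{\langle v,G-\mathbb EG\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then every random variable $W$ satisfies
$$\mathbb E\|\mathbb E[G\mid W]-\mathbb EG\|^2\le2\sigma^2I(G;W).$$

(e) For each integer $\lambda\ge1$, there is a signed measure $\nu$ on $[-1/2,1/2]$ with total variation $\|\nu\|\le1$ such that:

- $\int\gamma\,d\nu=1/(2\lambda)$;
- $\int\gamma^jd\nu=0$ for $j=0$ and for $2\le j\le\lambda$;
- $|\int\gamma^jd\nu|\le2^{-j}$ for $j>\lambda$.

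*Proof of (d) and (e).* For (d), the Donsker–Varadhan formula bounds the divergence of the conditional law of $G$ from its marginal law below by
$$\langle v,\mathbb E[G\mid W]-\mathbb EG\rangle-\sigma^2\|v\|^2/2 .$$
Maximize over $v$ and average over $W$.

For (e), Bernstein's inequality for polynomials gives $|f'(0)|\le2\lambda\max_{[-1/2,1/2]}|f|$ when $\deg f\le\lambda$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f'(0)/(2\lambda)$ on these polynomials is represented by a signed measure of total variation at most $1$. The bound on the higher moments follows from its support. ∎
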